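# Sequential choice from several experimenters

Claude

*Autonomous unpublished manuscript*

ABSTRACT **We ask whether the stream of outcomes produced by an asymptotically optimal sampling policy can itself be treated as a population. For normal outcomes we find the exact power of $t$ that is lost in choosing among several such streams, and an index policy that attains it. We also show that, once any normal noise is added, the stream of the Katehakis–Robbins policy has a law equivalent to that of a random sample from the best population, and that the power then becomes $1/2$.**

**Introduction.** Let $Y_{ik}$, $i=1,\dots,N$, $k\ge1$, be independent normal variables with unknown means $\mu_i$ and known variances $\sigma_i^2>0$. Write $\bar Y_{ik}$ for the average of the first $k$ outcomes of population $i$, $\mu^*=\max_i\mu_i$, and $I_i(x,y)=(x-y)^2/2\sigma_i^2$. The policy $\pi^0$ of Katehakis and Robbins (1) samples each population once. Thereafter, having taken $n$ observations, $k_i(n)$ of them from population $i$, it samples the population that maximizes

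$$u_i(n)=\bar Y_{ik_i(n)}+\sigma_i(2\log n/k_i(n))^{1/2},\qquad[1]$$

ties going to the smallest label. The closing remark of ref. 1 extends the method to dependent sequences and notes that no lower bound is available for them. The policy itself produces such a sequence. How does its stream of outcomes differ from a sample of the best population, and how well can one choose among several of these streams?

Divide the populations into at least two groups, each with at least two members, and put $m_g=\max_{i\in g}\mu_i$. Each group belongs to an *experimenter*, whose policy uses only that group's history and, possibly, independent randomization. For $i\in g$, let $k_i(n)$ count the observations from $i$ among the first $n$ taken by experimenter $g$. We assume that the experimenters are *efficient*: for all $\mu$,

$$\limsup_{n\to\infty}\mathbf E k_i(n)/\log n\le 1/I_i(\mu_i,m_g)\quad\text{if } i\in g,\ \mu_i<m_g.\qquad[2]$$

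That $\pi^0$ satisfies [2] is shown in the proof of Theorem 1 of ref. 1.

At each time a *manager* calls one experimenter, who takes one observation and reports its source and value. (Under $\pi^0$ the values determine the sources.) The manager may randomize but cannot instruct, copy, or restart an experimenter. Let $T_g(t)$ be the number of calls to $g$ by time $t$, and let $n_i(t)=k_i(T_g(t))$ for $i\in g$. By [2], the regret of the manager's policy $\pi$ is

$$R^\pi_\mu(t)=\sum_i(\mu^*-\mu_i)\mathbf En_i(t)=\sum_g(\mu^*-m_g)\mathbf ET_g(t)+O(\log t).\qquad[3]$$

For $0\le\beta<1$, let $\mathcal C_\beta$ consist of the manager's policies whose regret is $o(t^\alpha)$ for every $\alpha>\beta$ and every $\mu$. Let $\pi^1$ be the policy that calls, at time $t+1$, the owner of a population with largest index

$$v_i(t)=\bar Y_{in_i(t)}+\sigma_i(\log t/n_i(t))^{1/2}.\qquad[4]$$

An index based on no observations is $+\infty$. Thus $\pi^1$ uses [1] with the constant 2 replaced by 1. When the means are distinct, put $\theta(\mu)=1/2$ if the two best populations lie in different groups, and otherwise put

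$$\theta(\mu)=\frac12\max_{g:\,m_g<\mu^*}\ \max_{i\in g}\ \frac{m_g-\mu_i}{2\mu^*-m_g-\mu_i}.\qquad[5]$$

*Theorem 1* says that $\mathcal C_{1/2}$ is the smallest nonempty class, that the least regret within it is $t^{\theta(\mu)+o(1)}$, and that $\pi^1$ attains this. *Theorem 2* says that a noisy record of the outcomes of $\pi^0$, even an infinite one, cannot be told with certainty from a noisy sample of the best population. *Theorem 3* gives the cost of this to the manager.

Choosing among bandit algorithms is known as corralling (3). Arora, Marinov, and Mohri (4) obtain polylogarithmic regret by running many copies of each algorithm, or by restarting the algorithms and reweighting their data. They show that their index policy can have nearly linear regret with single copies. Cutkosky, Das, and Purohit (5) assume high-probability guarantees instead. The lower bounds of order about $t^{1/2}$ in refs. 4 and 6 are worst-case bounds for specially constructed problems. For polynomial exploration terms in tree search see Shah, Xie, and Xu (7). Our bounds match at each fixed vector of distinct means, for every choice of efficient experimenters; we know of no earlier result of this kind.

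*Lemma 1* is the argument of Lai and Robbins (2), and the device of sending a mean to $-\infty$ comes from Fan and Glynn (8). The second-moment method in *Theorem 2* follows Harris and Keane (9) and Levin, Pemantle, and Peres (10). Their exceptional observations occur at the times of a renewal process, whereas ours occur at times determined by the outcomes.

**The Optimality Theorem.** Two lemmata give the lower bound and two more give the upper bound. Once a population $i$ is fixed, $\mathbf P_x$ and $\mathbf E_x$ refer to $\mu$ with $\mu_i$ replaced by $x$, while $\mathbf P$ and $\mathbf E$ refer to $\mu$ itself. Constants never depend on time.

LEMMA 1. *Fix a sampling policy, a population $i$, and $\kappa>0$, and put $K=\lfloor\kappa\log t\rfloor$.*

(a) *If the event $A_t$ does not depend on $Y_{ik}$, $k>K$, then for all $x,y$ and $\varepsilon>0$,*
$$\mathbf P_y(A_t)\ge t^{-\kappa I_i(x,y)-\varepsilon}\,(\mathbf P_x(A_t)-o(1)).$$

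(b) *Let $x<z$. If $\mathbf E_y(t-n_i(t))\le t^{\beta+o(1)}$ for every $y>z$, and $\kappa<(1-\beta)/I_i(x,z)$, then $\mathbf P_x\{n_i(t)>K\}\to1$.*

*Proof:* Under $\mathbf P_x$ the log likelihood ratio of $x$ to $y$ based on $Y_{i1},\dots,Y_{iK}$, divided by $\log t$, tends in probability to $\kappa I_i(x,y)$. This gives (a). The event $\{n_i(t)\le K\}$ is decided before $Y_{i,K+1}$ is seen, and for $y>z$ its $\mathbf P_y$-probability is at most $t^{\beta-1+o(1)}$ by Markov's inequality. Apply (a) with $y>z$ and $\varepsilon$ chosen so that $\kappa I_i(x,y)+\varepsilon<1-\beta$. □

Apply (b), with $\beta=0$ and $z=m_g$, to a single experimenter. The resulting lower bound in probability matches the upper bound [2] on the mean, so

$$k_i(n)/\log n\to1/I_i(\mu_i,m_g)\ \text{ in probability if }\mu_i<m_g.\qquad[6]$$

Also, if $a$ is the unique best member of its group, [2] and Markov's inequality give

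$$\mathbf P\{k_a(n)<n/2\}=O(\log n/n).\qquad[7]$$

LEMMA 2. *If $\pi\in\mathcal C_\beta$ and the means are distinct, then $R^\pi_\mu(t)\ge t^{2(1-\beta)\theta(\mu)-o(1)}$.*

*Proof:* Suppose first that the two best populations lie in different groups. Let $i\in g$ be the best, let $m$ be the largest other mean in $g$, and take $x<m$. Under $\mathbf P_x$ the group $g$ is inferior, so $\mathbf P_x\{T_g(t)\le t^{\beta'}\}\to1$ for each $\beta'>\beta$. By [6], $\mathbf P_x\{n_i(t)\le K\}\to1$ whenever $\kappa>\beta/I_i(x,m)$. *Lemma 1*(a) now gives

$$\mathbf P\{n_i(t)\le K\}\ge t^{-\kappa I_i(x,\mu^*)-o(1)}.$$

On this event at least $t-K$ observations come from inferior populations. Hence

$$\liminf_{t\to\infty}\frac{\log R^\pi_\mu(t)}{\log t}\ge1-\beta\,\frac{(\mu^*-x)^2}{(m-x)^2},$$

and the right side tends to $1-\beta$ as $x\to-\infty$.

Next, wherever the two best populations lie, take any $i\in g$ with $\mu_i<m_g<\mu^*$ and any $x<m_g$. Choose positive $\kappa,\lambda$ with

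$$\kappa<(1-\beta)/I_i(x,\mu^*),\qquad\lambda<\kappa I_i(x,m_g),$$

and let $A_t=\{n_i(t)>K\ge k_i(\lfloor t^\lambda\rfloor)\}$. By *Lemma 1*(b) and [6], $\mathbf P_x(A_t)\to1$. On $A_t$ we have $T_g(t)>t^\lambda$. In particular,

$$\mathbf P_x\{T_g(t)>t^\lambda\}\to1\quad\text{if }\ \lambda<(1-\beta)\frac{(m_g-x)^2}{(\mu^*-x)^2}.\qquad[8]$$

Since $A_t$ does not depend on $Y_{ik}$, $k>K$, we may change measure a second time, from $x$ to the true mean. This gives $\mathbf ET_g(t)\ge t^{\lambda-\kappa I_i(x,\mu_i)-o(1)}$. Letting $\lambda$ and $\kappa$ increase to their limits,

$$\liminf_{t\to\infty}\frac{\log R^\pi_\mu(t)}{\log t}\ge(1-\beta)\,\frac{(m_g-x)^2-(\mu_i-x)^2}{(\mu^*-x)^2}.$$

At $x=\mu_i+m_g-\mu^*$ the fraction on the right equals $(m_g-\mu_i)/(2\mu^*-m_g-\mu_i)$. □

For $z>m_g$ define

$$F_g(t,z)=\sum_{n=0}^{t-1}\mathbf 1\Big\{\max_{i\in g}\big[\bar Y_{ik_i(n)}+\sigma_i(\log t/k_i(n))^{1/2}\big]>z\Big\},\qquad\rho_g(z)=\max_{i\in g}\frac{m_g-\mu_i}{2z-m_g-\mu_i}.$$

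The statistic $F_g$ depends only on experimenter $g$'s stream, and $\rho_g(z)<1$.

LEMMA 3. $\mathbf EF_g(t,z)\le t^{\rho_g(z)/2+o(1)}$.

*Proof:* Fix $i\in g$ and $y\in(m_g,z)$. Let $E_n$ be the event that the bracketed quantity for $i$ exceeds $z$. Write $k=k_i(n)$, $w=z-\bar Y_{ik}$, and $D=2z-y-\mu_i>0$. On the experimenter's first $n$ observations,

$$\log\frac{d\mathbf P}{d\mathbf P_y}=\frac{k(y-\mu_i)(2w-D)}{2\sigma_i^2}\le\frac{y-\mu_i}{2D}\cdot\frac{k\max(w,0)^2}{\sigma_i^2}.$$

On $E_n$ the last factor is at most $\log t$. If $k=0$ the likelihood ratio is 1. Therefore

$$\mathbf P(E_n)\le t^{(y-\mu_i)/2D}\,\mathbf P_y(E_n).$$

Under $\mathbf P_y$, population $i$ is the unique best member of $g$. For a suitable $C$ and $n\ge C\log t$, the event $E_n$ requires either $k_i(n)<n/2$ or $\bar Y_{ik}>(y+z)/2$ for some $k\ge n/2$. The first alternative is covered by [7], and the second has probability exponentially small in $n$. Thus $\sum_{n<t}\mathbf P_y(E_n)=O(\log^2t)$. Sum over $i$ and let $y\downarrow m_g$. □

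LEMMA 4. *Let $z<\mu^*$ and $B_s=\{\max_iv_i(s)\le z\}$. Under $\pi^1$, $\mathbf P(B_s)=O(s^{-1/2})$ for every $\mu$. If the means are distinct and the two best populations share a group, then $\mathbf P(B_s)=O(\log s/s)$.*

*Proof:* Let $L_i(s,z)$ be the event that $\bar Y_{ik}+\sigma_i(\log s/k)^{1/2}\le z$ for some $k\ge1$. For $z<\mu_i$ the normal tail bound gives

$$\mathbf P(L_i(s,z))\le s^{-1/2}\sum_{k\ge1}e^{-kI_i(\mu_i,z)}=O(s^{-1/2}).\qquad[9]$$

If $a$ is a best population, then $B_s\subset L_a(s,z)$, which proves the first assertion.

Now let $a$ and the second-best population $b$ share the group $h$, and put $n=\lceil s/4\rceil$. On $B_s\cap\{T_h(s)\ge s/4\}$, either $k_a(n)<n/2$ or $\bar Y_{ak}\le z$ for some $k\ge n/2$. By [7] this has probability $O(\log s/s)$.

Suppose instead that $T_h(s)<s/4$, and fix $z'$ with $\max_{g\ne h}m_g<z'<\mu_b$. At least $s/4-1$ of the calls at times $r+1$, $s/2\le r<s$, go to other groups. Outside $L_b(s/2,z')$ we have $v_b(r)>z'$ for all these $r$, so each such call to $g$ contributes a different term to $F_g(s,z')$. Hence $B_s\cap\{T_h(s)<s/4\}$ is contained in

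$$L_a(s,z)\cap\Big(L_b(s/2,z')\cup\Big\{\sum_{g\ne h}F_g(s,z')\ge s/4-1\Big\}\Big).$$

The event in parentheses is independent of $L_a(s,z)$. Its probability is $O(s^{-1/2})$ by [9], *Lemma 3*, and Markov's inequality. The intersection therefore has probability $O(1/s)$. □

THEOREM 1. *Let the experimenters follow any efficient policies.*

(i) *$\pi^1\in\mathcal C_{1/2}$, and $\mathcal C_\beta$ is empty for $\beta<1/2$.*

(ii) *If the means are distinct, then $R^{\pi^1}_\mu(t)=t^{\theta(\mu)+o(1)}$.*

(iii) *If the means are distinct and $\pi\in\mathcal C_{1/2}$, then $R^{\pi}_\mu(t)\ge t^{\theta(\mu)-o(1)}$.*

*Proof:* Let $m_g<z<\mu^*$. If $\pi^1$ calls $g$ at time $s+1$, then either $B_s$ occurs or some member of $g$ has index greater than $z$. Thus

$$T_g(t)\le F_g(t,z)+\sum_{s<t}\mathbf 1\{B_s\}.$$

By [3] and *Lemmata 3* and *4*, the regret of $\pi^1$ is $O(t^{1/2})$ for every $\mu$. If the means are distinct and the two best share a group, the last sum has expectation $O(\log^2t)$, and letting $z\uparrow\mu^*$ gives $R^{\pi^1}_\mu(t)\le t^{\theta(\mu)+o(1)}$.

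*Lemma 2* with $\beta=1/2$ proves (iii) and completes (ii). Finally, if $\pi\in\mathcal C_\beta$, then *Lemma 2* at a point with $\theta(\mu)=1/2$ shows that $1-\beta\le\beta$. □

**The Equivalence Theorem.** Consider one experimenter who applies $\pi^0$ to $N\ge2$ populations with a unique best population $a$. Let $X_s$ be the $s$th outcome. Its *report* is $O_s=X_s+\eta\xi_s$, where the $\xi_s$ are independent standard normal variables that the experimenter does not see.

Any real sequence $x$ can be fed to $\pi^0$ as its successive outcomes. Let $A_s=A_s(x_1,\dots,x_{s-1})$ be the population then chosen at time $s$; the counts, sample means, and indices are likewise functions of $x$. Call the times $2^j<s\le2^{j+1}$ *block $j$*. Fix $0<\varepsilon<1$, and say that $x$ is *regular* in block $j$ if

(R1) the sum of $1+x_s^2$ over the times $s$ in the block with $A_s\ne a$ is at most $\varepsilon j$;

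(R2) at every time $s$ in the block, $x_s$ and all sample means are at most $j$ in absolute value, and $k_i(s)\le j^2$ for all $i\ne a$.

By (R1), a regular block contains at most $j$ choices other than $a$.

LEMMA 5. *Almost surely, $X$ is regular in all but finitely many blocks.*

*Proof:* We first check that [6] holds almost surely for $\pi^0$ (compare ref. 11). By time $n$ some population has been sampled at least $n/N$ times. When it was last chosen its index was the largest, and these index values are bounded as $n\to\infty$. A population sampled only finitely often would have index tending to infinity. So every population is sampled infinitely often, and all sample means converge.

Whenever $i\ne a$ is chosen, its index is at least $\mu_a-o(1)$. Hence $k_i(n)\le(1+o(1))\log n/I_i(\mu_i,\mu_a)$. It follows that $k_a(n)\sim n$ and $u_a(n)\to\mu_a$. Comparing indices at the last choice of $a$ before $n$ gives the reverse inequality.

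By the strong law for the $Y_{ik}^2$, the sum $W(n)=\sum_{s\le n}\mathbf 1\{A_s\ne a\}(1+X_s^2)$, divided by $\log n$, now has a finite limit. Thus $W(2^{j+1})-W(2^j)=o(j)$, which gives (R1). The bound on $|X_s|$ follows from the Borel–Cantelli lemma, and the rest of (R2) has been shown. □

The next lemma says that the moment of an inferior choice cannot be foreseen from approximate knowledge of the outcomes.

LEMMA 6. *Let $x_1,\dots,x_{2^{j-1}}$ be fixed, and let the later $x_s$ be independent normal variables with arbitrary means and variance $\tau^2>0$. For all large $j$ and every $s$ in block $j$,*

$$\Pr\{A_s\ne a,\ x\text{ is regular in blocks }j-1\text{ and }j\}\le Cj^42^{-j/6}.$$

*Here $C$ and the threshold for $j$ depend only on $N$, $\tau$, and the $\sigma_i$.*

*Proof:* Put $n=2^j$ and $w=\lceil n^{1/3}\rceil$. On the event in question there are $r\in[s-2j,s-1]$ and $i\ne a$ with $A_r=a$ and $A_{r+1}=i$. Fix one of these $O(j)$ pairs $(r,i)$. For large $j$ all times used below lie in the two regular blocks.

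In these blocks $k_a\ge n/4$. By (R2), $u_a$ changes by $O(j/n)$ at each step, and $u_i$ changes by $O(1/n)$ at each step where $i$ is not chosen. Since $u_a-u_i$ is nonnegative at $r-1$ and nonpositive at $r$,

$$|u_a(r)-u_i(r)|=O(j/n).\qquad[10]$$

Suppose that $i$ is not chosen in $(r-w,r]$, and condition on $x_1,\dots,x_{r-w}$. This fixes $u_i(r)$ and leaves at most $2j+1$ possible values of $k_a(r)$. For each value, [10] confines the sum of the outcomes assigned to $a$ to an interval of length $O(j)$. The outcomes in $(r-w,r]$ assigned to other populations total $O(j^2)$ in absolute value. Hence $x_{r-w+1}+\dots+x_r$ must lie in one of $O(j)$ fixed intervals of length $O(j^2)$. This sum is normal with variance $w\tau^2$, so the probability is $O(j^3w^{-1/2})=O(j^3n^{-1/6})$.

Otherwise let $q$ be the last time in $(r-w,r]$ at which $i$ is chosen. By [10] and the bounds on single steps, $|u_i(q)-u_a(q-1)|=O(jw/n)$. Given $x_1,\dots,x_{q-1}$, the index $u_i(q)$ is an affine function of $x_q$ with slope $1/k_i(q)\ge j^{-2}$. So $x_q$ must lie in a fixed interval of length $O(j^3w/n)$. Summing over $q$ gives probability $O(j^3w^2/n)=O(j^3n^{-1/3})$.

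Summing over $(r,i)$ completes the proof. □

THEOREM 2. *Let $P$ be the law of $(O_1,O_2,\dots)$, and let $Q$ be the law of an infinite sequence of independent $N(\mu_a,\sigma_a^2+\eta^2)$ variables.*

(i) *If $\eta=0$, then $P$ and $Q$ are mutually singular.*

(ii) *If $\eta>0$, then $P$ and $Q$ are mutually absolutely continuous.*

*Proof:* For (i), fix $i\ne a$ and average the outcomes at the times when $A_s=i$. Under $P$ there are infinitely many such times and the average tends to $\mu_i$. Since $A_s$ depends only on earlier outcomes, under $Q$ the average tends to $\mu_a$ almost surely on the event that there are infinitely many.

For (ii), translate and rescale so that $\mu_a=0$ and $\sigma_a=1$. Let $f_i$ be the ratio of the density of population $i$ to that of $a$. Then $f_a=1$, and $|\log f_i(x)|\le c(1+x^2)$ for some $c$. Choose the $\varepsilon$ in (R1) so that $4c\varepsilon<(\log2)/6$. The first $t$ outcomes have density $\prod_{s\le t}f_{A_s}(x_s)$ with respect to independent standard normal variables. Put

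$$\Lambda_j(x)=\mathbf 1\{x\text{ is regular in block }j\}\prod_{2^j<s\le2^{j+1}}f_{A_s}(x_s)\ \le\ e^{c\varepsilon j}.$$

Let $G$ be the event that $X$ is regular in every block $j\ge J$ and that $\prod_{s\le2^J}f_{A_s}(X_s)\le M$. By *Lemma 5*, its probability is as close to 1 as we please if $J$ and then $M$ are large.

On an auxiliary space take independent triples $(U_s,U_s',V_s)$ as follows. The variable $U_s$ is standard normal, $V_s$ is $U_s$ plus independent $N(0,\eta^2)$ noise, and $U_s'$ is a conditionally independent copy of $U_s$ given $V_s$. Then $V$ has law $Q$, and $(U_s,U_s')$ is standard bivariate normal with correlation $1/(1+\eta^2)<1$. Put

$$Z_j=\Lambda_j(U)\Lambda_j(U'),\qquad S_j=\mathbf E(Z_J\cdots Z_j),\qquad S_{J-1}=1.$$

If $B$ depends on the first $2^{j+1}$ coordinates, conditioning on $V$ and using the Cauchy–Schwarz inequality gives

$$\mathbf P(\{O\in B\}\cap G)\le M\,\mathbf E\big[\mathbf 1\{V\in B\}\Lambda_J(U)\cdots\Lambda_j(U)\big]\le M\,(Q(B)S_j)^{1/2}.\qquad[11]$$

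We show that $S_j$ is bounded. Call $s$ a *coincidence* if neither $A_s(U)$ nor $A_s(U')$ is $a$. Whether $s$ is a coincidence is determined before time $s$. Let $H_j$ be the event that block $j$ contains one.

At any other time the factor $f_{A_s(U)}(U_s)f_{A_s(U')}(U'_s)$ has conditional mean 1 given the past, since one of its two terms equals 1. The product of these factors over the noncoincidences of block $j$ therefore has conditional mean 1 given the earlier blocks. Outside $H_j$ this product is at least $Z_j$. So the complement of $H_j$ contributes at most $S_{j-1}$ to $S_j$.

To treat $H_j$, condition on all of $U$ and on $U'_1,\dots,U'_{2^{j-1}}$. The later $U_s'$ are then independent normal variables with a fixed positive variance. If $Z_j\neq0$, there are at most $j$ times in block $j$ with $A_s(U)\ne a$. Applying *Lemma 6* to $U'$ at each of them, we find that $H_j\cap\{Z_{j-1}Z_j\ne0\}$ has conditional probability at most $Cj^52^{-j/6}$. Since $Z_{j-1}Z_j\le e^{4c\varepsilon j}$,

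$$S_j\le S_{j-1}+Cj^52^{-j/6}e^{4c\varepsilon j}S_{j-2},\qquad j>J.$$

The coefficients of $S_{j-2}$ are summable, so $\sup_jS_j<\infty$. With this supremum in place of $S_j$, the bound in [11] extends to all Borel sets $B$. Letting $\mathbf P(G)\to1$ gives $P\ll Q$.

For the converse, fix $n$. Given $X$ and the later reports, $(O_1,\dots,O_n)$ has an everywhere positive density. So $P$ is equivalent to the product of the $Q$-law of the first $n$ coordinates and the $P$-law of the rest. The event $\{dP/dQ>0\}$ therefore agrees, up to a $Q$-null set, with an event that does not involve the first $n$ coordinates. As $n$ is arbitrary, the zero-one law shows that it has $Q$-probability 1. □

We return to the manager. Suppose that every experimenter applies $\pi^0$ to the exact outcomes, but the manager receives only the reports, with a fixed $\eta>0$ and with noise independent across groups. Let $\mathcal C^\eta_{1/2}$ consist of the members of $\mathcal C_{1/2}$ that use only this information, the noise being regarded as part of their randomization.

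THEOREM 3.

(i) *$\mathcal C^\eta_{1/2}$ is not empty.*

(ii) *If $\pi\in\mathcal C^\eta_{1/2}$ and the means are distinct, then $\log T_g(t)/\log t\to1/2$ in probability for every group with $m_g<\mu^*$. In particular, $R^\pi_\mu(t)=t^{1/2+o(1)}$.*

*Proof:* For (i), let the manager call a least-called group at time $s+1$ if $\min_gT_g(s)\le s^{1/2}$, and otherwise a group with largest average report. There are $O(t^{1/2})$ calls of the first kind by time $t$. Also $\min_gT_g(s)\ge s^{1/2}/2$ for large $s$. Indeed, if this failed, every call at a time $r+1$ with $s/4\le r<s$ would go to a group with fewer than $s^{1/2}/2$ earlier calls, and there are only $O(s^{1/2})$ such calls.

Let $\bar O_{gn}$ be the average of the first $n$ reports of $g$. Then $n(\bar O_{gn}-m_g)$ is a martingale whose increments have bounded variances, minus the nondecreasing process $\sum_{i\in g}(m_g-\mu_i)k_i(n)$, whose mean is $O(\log n)$. Doob's and Markov's inequalities on the ranges $2^ln_0\le n<2^{l+1}n_0$ give, for each $\delta>0$,

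$$\mathbf P\Big\{\sup_{n\ge n_0}|\bar O_{gn}-m_g|>\delta\Big\}=O(\log n_0/n_0).$$

So the probability of a call of the second kind to an inferior group at time $s+1$ is $O(s^{-1/2}\log s)$. By [3], the regret is $O(t^{1/2}\log t)$ for every $\mu$.

For (ii), take $i\in g$ with $\mu_i<m_g$ and any $x<m_g$. By *Theorem 2*, the report sequence of $g$ has equivalent laws under $\mathbf P$ and $\mathbf P_x$, since both are equivalent to the same $Q$. The other report sequences and the manager's own randomization are independent of it and have unchanged laws. Since $T_g(t)$ is a function of these objects, [8] remains true with $\mathbf P$ in place of $\mathbf P_x$. Letting $x\to-\infty$, we obtain $\mathbf P\{T_g(t)>t^\lambda\}\to1$ for every $\lambda<1/2$. Markov's inequality gives the matching upper bound. □

*Remark:* The exponent $\theta(\mu)$ depends neither on the variances nor on which efficient policies the experimenters use. Groups with means $\{4,3\}$ and $\{2,0\}$ give the exponent $1/6$. Regrouping them as $\{4,2\}$ and $\{3,0\}$ raises it to $1/2$, and so does any normal noise in the reports of $\pi^0$. The ratio in [5] increases as a poor population becomes poorer, because its owner then needs more calls to supply the evidence about it that the manager requires.

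*Theorem 2* implies that neither the number of populations nor the coefficient of $\log t$ in the regret of $\pi^0$ can be estimated consistently from its reports. It also bears on the closing remark of ref. 1. The reports have exactly the same almost sure properties as independent normal samples, among which one can choose with logarithmic regret. Yet by *Theorem 1* no rule for choosing among the reports has regret $O(t^\beta)$ for all $\mu$ with $\beta<1/2$. Hence no assumption about almost sure behavior that is satisfied by independent normal samples can replace the probability bounds required in that remark.

1. Katehakis, M. N. & Robbins, H. (1995) *Proc. Natl. Acad. Sci. USA* **92,** 8584–8585.
2. Lai, T. L. & Robbins, H. (1985) *Adv. Appl. Math.* **6,** 4–22.
3. Agarwal, A., Luo, H., Neyshabur, B. & Schapire, R. E. (2017) *Corralling a Band of Bandit Algorithms*, COLT; arXiv:1612.06246.
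4. Arora, R., Marinov, T. V. & Mohri, M. (2021) *Corralling Stochastic Bandit Algorithms*, AISTATS; arXiv:2006.09255.
5. Cutkosky, A., Das, A. & Purohit, M. (2020) *Upper Confidence Bounds for Combining Stochastic Bandits*, arXiv:2012.13115.
6. Pacchiano, A., Phan, M., Abbasi-Yadkori, Y., Rao, A., Zimmert, J., Lattimore, T. & Szepesvári, C. (2020) *Model Selection in Contextual Stochastic Bandit Problems*, arXiv:2003.01704.
7. Shah, D., Xie, Q. & Xu, Z. (2019) *Non-Asymptotic Analysis of Monte Carlo Tree Search*, arXiv:1902.05213.
8. Fan, L. & Glynn, P. W. (2021) *The Fragility of Optimized Bandit Algorithms*, arXiv:2109.13595.
9. Harris, M. & Keane, M. (1997) *Probab. Theory Relat. Fields* **109,** 27–37.
10. Levin, D. A., Pemantle, R. & Peres, Y. (2001) *Ann. Probab.* **29,** 1637–1669.
11. Fan, L. & Glynn, P. W. (2022) *The Typical Behavior of Bandit Algorithms*, arXiv:2210.05660.
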